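\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\talg}{\tilde{\mathcal{A}}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Machine Unlearning Utility When a Few Users Never Delete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regehr, Kamath and Lowy showed that unlearning $m$ of $n$ samples in smooth strongly convex stochastic optimization adds $(m/n)^2e^{-2\eps/(d+2)}$ to the excess risk. Hence nothing improves on retraining until $\eps$ exceeds the dimension $d$. Their lower bound erases every trace of a subpopulation. We determine how far their rate can be improved when $k$ users, whom the algorithm cannot identify, never request deletion. The adversary still sees all the data, and the unlearning guarantee still covers every request. With $t=km/n$, the optimal penalty is theirs multiplied by
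\[
\Psi=\min\left\{1,\ \frac{\log(n/m)}{t}+\frac{\log(n/t)}{\min\{\eps,d\}}\right\}.
\]
Our bounds match up to constants for mean estimation, and up to the condition number in general. One pure unlearning algorithm attains them for all $k$.

Thus their lower bound withstands about $(n/m)\log(n/m)$ such users, and no more. Past this point retraining can be beaten once $\eps$ and $d$ are logarithmic in $n$, however large $d$ is. We also show that $\Psi$ is exactly the advantage of approximate unlearning over the better of exact unlearning and differentially private training. In particular, there is no such advantage when $k=0$.
\end{abstract}

\section{Introduction}

An unlearning algorithm removes a set $U$ of records from a model trained on a dataset $Z$. Its output should be hard to distinguish from a model trained on $Z\setminus U$~\cite{guo,sekhari}. We study how accurate that output can be in stochastic convex optimization (SCO). Here $Z\sim P^n$, and the goal is to minimize $F_P(w):=\E_{z\sim P}f(w,z)$ over a convex set $\WW\subseteq\R^d$. Requests may depend on the data, so the retained records can be a biased sample of $P$.

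Two baselines are always available. \emph{Exact unlearning}, such as retraining from scratch, uses only the retained records. \emph{Request-oblivious} unlearning trains with differential privacy (DP) for groups of $m$ records and then ignores the request.

Regehr, Kamath and Lowy~\cite{rkl} found the minimax risk of $(\eps,\delta)$-unlearning for smooth strongly convex losses, up to the condition number. With $\eta:=m/n$, it is
\begin{equation}\label{eq:rkl}
\frac1n+\eta^2e^{-2\eps/(d+2)}.
\end{equation}
For large models this is discouraging, since retraining is optimal unless $\eps\gg d$. Moreover, when $\eps\gg d$, we observe that private training with staircase noise~\cite{geng,kulesza} already attains~\eqref{eq:rkl}. One of the two baselines is therefore optimal at every $\eps$.

The lower bound in~\cite{rkl} has a special feature. An $\eta$ fraction of the population holds a vector $v$, and \emph{all} of these users delete. The algorithm then needs $\eps\approx d$ merely to point toward $v$. If one of them had stayed, it could name that user at a cost of $\log n$. It is natural to expect that some users stay, whatever their data, because they never exercise their right to deletion. We call them \emph{passive}.

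\begin{center}
\fbox{\parbox{0.8\linewidth}{\textbf{Question.} How many passive users does the lower bound~\eqref{eq:rkl} withstand, and how far can the rate be improved when there are more?}}
\end{center}

\paragraph{Our contributions.}
Suppose that $k$ users are passive, and put $t:=\eta k$. This is the expected number of passive users in a subpopulation of mass $\eta$. We show that the minimax risk is
\begin{equation}\label{eq:rate}
\frac1n+\Psi\,\eta^2e^{-2\eps/(d+2)},\qquad
\Psi:=\min\left\{1,\ \frac{\log(1/\eta)}{t}+\frac{\log(n/t)}{\min\{\eps,d\}}\right\},
\end{equation}
where $\Psi:=1$ if $k=0$ or $\eps=0$. As in~\cite{rkl}, the upper bound for general losses carries a condition-number factor, which we do not remove.

\begin{enumerate}
\item \textbf{A lower bound for every $k$.} No $(\eps,\delta)$-unlearning algorithm with $\delta\le1/2$ improves on~\eqref{eq:rate} (Theorem~\ref{thm:lower}). In particular, the lower bound of~\cite{rkl} extends from $k=0$ to all $k\lesssim\eta^{-1}\log(1/\eta)$.

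\item \textbf{A matching algorithm.} We attain~\eqref{eq:rate} with $\delta=0$, without knowing $k$ or who is passive (Theorem~\ref{thm:upper}). For $\eps\le d$ the penalty does not depend on $d$. It decays like $1/\eps$ until it reaches a floor of $\eta\log(1/\eta)/k$.

\item \textbf{A separation from both baselines.} For every $k$, the better of the two baselines has risk of order~\eqref{eq:rkl} (Corollary~\ref{cor:baselines}). For example, take $m=n^{3/4}$, $k=n/4$, $\eps=\sqrt n\log n$ and any $d\ge\eps$. Every exact or request-oblivious unlearner has risk $\Omega(n^{-1/2})$, while ours has risk $O(1/n)$.
\end{enumerate}

Table~\ref{tab:rates} compares these rates. Appendix~\ref{app:related} discusses related work. Appendix~\ref{app:revealed} shows that revealing the passive users does not speed up the $1/\eps$ decay by more than a logarithm, unless training on them alone is already better.

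\begin{table}[t]
\centering
\caption{Unlearning penalties for mean estimation with $k$ passive users. The sampling error $1/n$ is omitted.}
\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
Method & Penalty & Reference / comments\\
\midrule
Best exact unlearner & $\Theta(\eta^2)$ & \cite{rkl} for $k=0$; Theorem~\ref{thm:lower} for all $k$\\
Best request-oblivious unlearner & $\Omega(\eta^2e^{-2\eps/(d+2)})$ & Attained for $\eps\ge d+2$; Appendix~\ref{app:baselines}\\
Core-swap & $O(\eta^2e^{-2\eps/(d+2)})$ & \cite{rkl}; optimal for $k=0$\\
\textbf{This work} & $\Theta(\Psi\,\eta^2e^{-2\eps/(d+2)})$ & Optimal for every $k$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
Our algorithm replaces the deleted records by a short list of retained \emph{surrogates}, which receive extra weight in the empirical risk. By Maurey's sampling argument~\cite{pisier}, $s$ surrogates reproduce a weighted average of retained gradients with squared error $O(1/s)$. Each costs about $\log(n/t)$ of the budget $\eps$. The difficulty is that the adversary may inspect the passive records and delete whatever they represent worst. We prove a dimension-free lemma showing that the passive records can approximate \emph{all} requests simultaneously. Its proof integrates a PAC-Bayesian margin bound~\cite{langford,mcallester} over all margins. For large $\eps$, we correct the remaining error with the ball-swapping idea of~\cite{rkl}.

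The lower bound needs one construction for each term of $\Psi$. In the first, the survivors of a deleted subpopulation blend into a spherically symmetric background. In the second, the adversary looks for rare record types that no passive user holds and erases them.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\bB_d$ for the unit ball, and $\Pi_\WW$ for projection onto $\WW$. Logarithms are natural, and all hidden constants are absolute. Throughout, $1\le m\le n/4$ and $0\le k\le n/4$, and
\[
\eta:=m/n,\qquad t:=\eta k,\qquad b:=\min\{\eps,d\}.
\]
Thus $\log(1/\eta)>1$, and $n/t\ge\max\{16,1/\eta\}$ when $k\geq 1$. We use the loss class of~\cite{rkl}.

\begin{assumption}\label{ass}
The set $\WW$ is compact and convex. Each $f(\cdot,z)$ is $\mu$-strongly convex and $\beta$-smooth on $\WW$, with gradients of norm at most $L$. The minimizer $w_P^*$ of $F_P$ satisfies $\nabla F_P(w_P^*)=0$. We set $\kappa:=\beta/\mu$.
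\end{assumption}

A dataset $T$ is a sequence of records, a request $U$ is a set of positions, and $T\setminus U$ is the remaining subsequence. The pair $(U,T)$ is \emph{legal} if $|T|\le n$ and $|T\setminus U|\ge n-m$. We write $\hat w_T$ for the empirical risk minimizer (ERM) on $T$. As in~\cite{rkl}, the unlearner $\talg(U,T)$ has unrestricted storage, and $\talg(\emptyset,T\setminus U)$ is called the \emph{dry run}.

\begin{definition}[Unlearning~\cite{sekhari,rkl}]\label{def:unlearn}
The algorithm $\talg$ satisfies $(\eps,\delta)$-unlearning if, for every legal $(U,Z)$ with $|Z|=n$ and every event $E$,
\[
\Pr(\talg(U,Z)\in E)\le e^\eps\Pr(\talg(\emptyset,Z\setminus U)\in E)+\delta,
\]
and the same holds with the two runs exchanged. The case $\delta=0$ is called $\eps$-unlearning.
\end{definition}

Passive users enter only through the utility requirement.

\begin{definition}[Risk with passive users]\label{def:risk}
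The algorithm $\talg$ has \emph{excess risk $\alpha$ with $k$ passive users} if
\[
\E_{\talg,\,Z\sim P^N}\big[F_P(\talg(U(Z),Z))-F_P(w_P^*)\big]\le\alpha
\]
for every $P$, every $n-m\le N\le n$, every $I\subseteq[N]$ of size $k$, and every rule choosing a legal request $U(Z)\subseteq[N]\setminus I$.
\end{definition}

The rule may depend on $P$, on $I$ and on all of $Z$. The algorithm is not given $I$. For $k=0$ this is Definition~2 of~\cite{rkl}. By averaging, the guarantee extends to randomized rules and to random sets $I$ independent of $Z$.

\section{Upper Bounds for $\eps$-Unlearning}

This section gives an algorithm with risk~\eqref{eq:rate}.

\paragraph{Our algorithm.}
Fix a legal pair $(U,T)$ and let $S:=T\setminus U$. We identify $S$ with its set of positions and add a dummy position $\bot$ whose loss is zero. For a list $J=(j_1,\dots,j_s)$ of elements of $S\cup\{\bot\}$, define
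\begin{equation}\label{eq:weighted}
\hat w_{S,J}:=\argmin_{w\in\WW}\ \sum_{j\in S}f(w,z_j)+\frac{4m}{s}\sum_{a=1}^sf(w,z_{j_a}).
\end{equation}
For the empty list we omit the second sum, so that $\hat w_{S,J}=\hat w_S$.

The algorithm draws a \emph{message} $(\ell,J,i,\xi)$ and returns $\Pi_\WW(\hat w_{S,J}+\xi)$. The level $\ell$ lies in $\Lambda:=\{0,1,\dots,\lfloor b/8\rfloor\}$. It fixes the length of $J$, which is $s_0:=0$ or $s_\ell:=\lfloor b/(8\ell)\rfloor$ for $\ell\ge1$. The index $i$ fixes the scale of the correction $\xi$. Set
\[
R:=\frac{5Lm}{\mu(n-m)},\qquad
\theta:=11e^{-\eps/(d+2)},\qquad
K:=\begin{cases}e^{b/4}&\text{if }\theta>1,\\ e^{b/4}\,d\,(2/\theta)^d&\text{if }\theta\le1,\end{cases}
\qquad p:=Ke^{-\eps}.
\]
Let $\nu$ give mass $1/2$ to $\bot$ and mass $1/(2|S|)$ to each position of $S$. There are two ways to draw a message. In both, we set $i=0$ and $\xi=0$ if $\theta>1$.

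The \emph{blind draw} uses only $S$. It takes $\ell\sim\Unif(\Lambda)$ and $J\sim\nu^{s_\ell}$. If $\theta\le1$, it then takes $i\sim\Unif\{0,\dots,d-1\}$ and $\xi\sim\Unif(2^{1-i}R\,\bB_d)$.

The \emph{guided draw} also uses the deleted records. Put
\[
x_j:=\nabla f(\hat w_T,z_j)/L,\qquad x_\bot:=0,\qquad u:=\frac1m\sum_{j\in U}x_j,
\]
and define
\begin{equation}\label{eq:oracle}
\cE(U,T):=\min\Bigg\{1,\ \min_{\ell\in\Lambda\setminus\{0\}}\ \min_{q\le e^\ell\nu}\ \bigg(\Big\|u-4\sum_jq_jx_j\Big\|^2+\frac{16}{s_\ell}\bigg)\Bigg\},
\end{equation}
where $q$ ranges over probability vectors on $S\cup\{\bot\}$. If $\cE=1$, the draw takes $\ell=0$ and the empty list. Otherwise it takes a minimizing pair $(\ell,q)$ and samples $J\sim q^{s_\ell}$. Let $y:=\hat w_T-\hat w_{S,J}$. If $\theta\le1$, the draw takes the largest $i\in\{0,\dots,d-1\}$ with $\|y\|\le2^{-i}R$ and samples $\xi\sim\Unif(y+\theta2^{-i}R\,\bB_d)$. Lemma~\ref{lem:perturb} below shows that such an $i$ exists.

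\begin{algorithm}[h]
\caption{Surrogate $\eps$-unlearning for ERM}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $T$; request $U$; parameters $L,\mu,n,m,d,\eps$
\IF{$U\ne\emptyset$ and a coin with heads probability $1-e^{-\eps}$ lands heads}
\STATE Take a guided draw $(\ell,J,i,\xi)$
\ELSE
\STATE With probability $p$ take a blind draw; otherwise take the null message $(0,(\,),0,0)$
\ENDIF
\RETURN $\Pi_\WW(\hat w_{T\setminus U,J}+\xi)$
\end{algorithmic}
\end{algorithm}

The algorithm solves at most two weighted ERM problems and at most $b/8$ convex quadratic programs. Since our question is statistical, we take these solutions to be exact.

\paragraph{Guarantees of Algorithm~\ref{alg}.}

\begin{theorem}[Main Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies $\eps$-unlearning. Simultaneously for all $k$, its excess risk with $k$ passive users is
\[
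O\left(\kappa\frac{L^2}{\mu}\left(\frac1n+\Psi\,\eta^2e^{-2\eps/(d+2)}\right)\right).
\]
Its expected squared distance to $w_P^*$ obeys the same bound with $L^2/\mu^2$ in place of $\kappa L^2/\mu$. In particular, for mean estimation on $\bB_d$, its mean squared error is at most a constant times~\eqref{eq:rate}.
\end{theorem}

When $\eps\le d$ we have $\theta>1$, so the output is always a weighted ERM of retained records. In this range the dry run returns the ordinary ERM except with probability $e^{-3\eps/4}$.

The proof has three steps. Proposition~\ref{prop:cert} gives the unlearning guarantee. Proposition~\ref{prop:dist} bounds the distance to $\hat w_T$ in terms of $\cE(U,T)$, for every dataset and request. Lemma~\ref{lem:replace} then controls $\cE$ when there are passive users. We begin with two elementary facts.

\begin{lemma}\label{lem:perturb}
Let $u_J:=\frac4s\sum_{a=1}^sx_{j_a}$, with $u_J:=0$ for the empty list. Then
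$\|\hat w_{S,J}-\hat w_T\|\le\frac R5\|u-u_J\|\le R$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the sum of the losses in $T$, let $\Phi_J$ be the objective in~\eqref{eq:weighted}, and let $y=\hat w_T-\hat w_{S,J}$. Optimality gives $\langle\nabla\Phi_J(\hat w_{S,J}),y\rangle\ge0\ge\langle\nabla\Phi(\hat w_T),y\rangle$. Since $\Phi_J$ is $\mu(n-m)$-strongly convex,
\[
\mu(n-m)\|y\|^2\le\langle\nabla\Phi_J(\hat w_T)-\nabla\Phi_J(\hat w_{S,J}),y\rangle
\le\langle\nabla\Phi_J(\hat w_T)-\nabla\Phi(\hat w_T),y\rangle=Lm\langle u_J-u,y\rangle.
\]
Finally, $\|u\|\le1$ and $\|u_J\|\le4$.
\end{proof}

\begin{lemma}\label{lem:p}
We have $e^{-\eps}\le p\le1$ and $p\le\theta^2\min\{1,1/b\}\le\theta^2\cE(U,T)$.
\end{lemma}

\begin{proof}
The first inequality holds because $K\ge1$. If $\theta>1$, then $p\le e^{-3\eps/4}\le\min\{1,1/\eps\}\le\min\{1,1/b\}$. If $\theta\le1$, then $\eps>d$, so $b=d$ and
\[
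p=d\left(\frac{2e^{1/4}}{11}\right)^de^{-2\eps/(d+2)}\le d\,4^{-d}\theta^2\le\frac{\theta^2}{d}.
\]
Lastly, $\cE\ge\min\{1,1/b\}$ because $s_\ell\le b$.
\end{proof}

\begin{proposition}\label{prop:cert}
Algorithm~\ref{alg} satisfies $\eps$-unlearning.
\end{proposition}

\begin{proof}
Fix a legal pair with $U\neq\emptyset$. The true run and the dry run apply the same map to their messages, since that map depends only on $S$. It suffices to compare the laws of the messages.

Let $\mathcal G$ and $\mathcal B$ be the laws of the guided and blind draws. We bound their likelihood ratio one coordinate at a time. The level contributes at most $|\Lambda|\le e^{b/8}$, and the list at most $e^{\ell s_\ell}\le e^{b/8}$. If $\theta\le1$, the index $i$ contributes at most $d$. The guided ball for $\xi$ lies inside the blind ball, so $\xi$ contributes at most $(2/\theta)^d$. Hence $\mathcal G\le K\mathcal B$.

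The dry message has law $\mathcal D=p\mathcal B+(1-p)1_{\mathrm{null}}$, and so $\mathcal G\le e^\eps p\mathcal B\le e^\eps\mathcal D$. The true message has law $(1-e^{-\eps})\mathcal G+e^{-\eps}\mathcal D$, which lies between $e^{-\eps}\mathcal D$ and $e^\eps\mathcal D$.
\end{proof}

\begin{proposition}[Instance-Wise Distance Bound]\label{prop:dist}
For every legal $(U,T)$,
\[
\E_{\talg}\|\talg(U,T)-\hat w_T\|^2\le11\,\theta^2R^2\,\cE(U,T)\lesssim\frac{L^2}{\mu^2}\,\cE(U,T)\,\eta^2e^{-2\eps/(d+2)}.
\]
\end{proposition}

\begin{proof}
Projection can only reduce the distance to $\hat w_T$. Every message has $\|\xi\|\le2R$, so by Lemma~\ref{lem:perturb} every output is within $3R$ of $\hat w_T$. If $U=\emptyset$, the null message returns $\hat w_T$, and a blind draw occurs with probability $p$. If $U\ne\emptyset$, the draw is guided except with probability $e^{-\eps}\le p$. In both cases, messages that are not guided contribute at most $9pR^2\le9\theta^2R^2\cE$.

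Now consider a guided draw. If $\ell\geq1$, independence of the entries of $J$ gives
\[
\E\|u-u_J\|^2\le\Big\|u-4\sum_jq_jx_j\Big\|^2+\frac{16}{s_\ell}=\cE.
\]
If $\ell=0$, then $\|u-u_J\|^2\le1=\cE$. Thus $\E\|y\|^2\le R^2\cE/25$ by Lemma~\ref{lem:perturb}.

For $\theta>1$ the error is $\|y\|$, and we are done. For $\theta\le1$ the error is at most $\theta2^{-i}R$. By maximality of $i$, either $2^{-i}R<2\|y\|$ or $i=d-1$. The expected squared error is therefore at most
\[
\theta^2\left(4\E\|y\|^2+4^{1-d}R^2\right)\le2\theta^2R^2\cE,
\]
where we used $4^{1-d}\le1/d=1/b\le\cE$.
\end{proof}

Since $\cE\le1$, this recovers the bound of~\cite{rkl} on every input. The improvement comes from the next lemma.

\begin{lemma}[A Random Subset Approximates Every Request]\label{lem:replace}
Suppose that $t\ge\log(1/\eta)$ and $k\le N\le n$. Fix $x_1,\dots,x_N\in\bB_d$. For $I\subseteq[N]$, define
\[
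C_I:=\Big\{\sum_{j\in I}q_jx_j:\ 0\le q_j\le\frac1t,\ \sum_{j\in I}q_j\le1\Big\},\qquad
\Delta_I:=\max_{U\subseteq[N],\,|U|\le m}\operatorname{dist}\Big(\frac1m\sum_{j\in U}x_j,\ 4C_I\Big).
\]
If $I$ is a uniformly random set of size $k$, then $\E\Delta_I^2\lesssim\log(1/\eta)/t$.
\end{lemma}

\begin{proof}
\textbf{Random halfspaces.} For $h=(a,a_0)\in\R^d\times\R$, let $A(h)$ be the fraction of $j\in[N]$ with $\langle a,x_j\rangle>a_0$. Let $\hat A(h)$ be the corresponding fraction of $j\in I$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement~\cite[Theorem~4]{hoeffding}. Hence
\[
\E_Ie^{-k\hat A(h)}\le\big(1-(1-e^{-1})A(h)\big)^k\le e^{-kA(h)/2}.
\]
So $M:=\E_{h\sim\mathcal N(0,\mathrm{Id})}\,e^{k(A(h)/2-\hat A(h))}$ satisfies $\E_IM\le1$. Put $\Xi:=\max\{0,\log M\}$. Then $\Pr(\Xi>x)\le e^{-x}$ for $x\geq0$, and $\E\Xi^2\le2$.

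We use the change-of-measure inequality $\E_\pi g\le\mathrm{KL}(\pi\|\pi_0)+\log\E_{\pi_0}e^g$ with $\pi_0=\mathcal N(0,\mathrm{Id})$ and $\pi=\mathcal N(h_0,\mathrm{Id})$. It gives, for all $h_0$ simultaneously,
\begin{equation}\label{eq:pacbayes}
\E_\pi A\le2\,\E_\pi\hat A+\frac{\|h_0\|^2+2\Xi}{k}.
\end{equation}

\textbf{Tails in every direction.} Fix a unit vector $v$. Let $G(\gamma):=A(v,\gamma)$ and $\hat G(\gamma):=\hat A(v,\gamma)$. For $\gamma\in(0,1]$ and $\lambda>0$, take $h_0=\lambda(v,3\gamma/4)$, so that $\|h_0\|^2\le2\lambda^2$.

Under $\pi$, the variable $\langle a,x_j\rangle-a_0$ is Gaussian with mean $\lambda(\langle v,x_j\rangle-3\gamma/4)$ and variance at most $2$. Let $\zeta:=e^{-\lambda^2\gamma^2/64}$. The variable is positive with probability at least $1-\zeta$ if $\langle v,x_j\rangle>\gamma$, and with probability at most $\zeta$ if $\langle v,x_j\rangle\le\gamma/2$. Thus~\eqref{eq:pacbayes} yields
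\[
G(\gamma)\le2\hat G(\gamma/2)+3\zeta+\frac{2\lambda^2+2\Xi}{k}.
\]
Let $\gamma_0:=\sqrt{\log(1/\eta)/t}\le1$. For $\gamma=\rho\gamma_0$ with $\rho\ge1$, choose $\lambda$ so that $\zeta=\eta/\rho^2$. Then $\lambda^2/k\le64\eta(1+2\log\rho)/\rho^2$, and so
\begin{equation}\label{eq:tails}
G(\gamma)\le2\hat G(\gamma/2)+\eta\,\frac{131+256\log\rho}{\rho^2}+\frac{2\Xi}{k}.
\end{equation}

\textbf{Integrating over margins.} Let $|U|\le m$. At most $n\min\{\eta,G(\gamma)\}$ positions $j\in U$ have $\langle v,x_j\rangle>\gamma$. We use the bound $\eta$ below $\gamma_0$ and~\eqref{eq:tails} above it. Since $\int_1^\infty(131+256\log\rho)\rho^{-2}d\rho=387$,
\[
\frac1m\sum_{j\in U}\langle v,x_j\rangle\le\frac1\eta\int_0^1\min\{\eta,G(\gamma)\}\,d\gamma
\le4\int_0^\infty\min\Big\{1,\frac{k\hat G(\gamma)}{t}\Big\}\,d\gamma+388\gamma_0+\frac{2\Xi}{t}.
\]
Order the $j\in I$ with $\langle v,x_j\rangle>0$ by decreasing inner product. Give each in turn the largest weight $q_j\le1/t$ that keeps the total at most one. The weight on $\{j:\langle v,x_j\rangle>\gamma\}$ is then $\min\{1,k\hat G(\gamma)/t\}$. So the last integral equals $\sum_jq_j\langle v,x_j\rangle$, which is at most $\max_{c\in C_I}\langle v,c\rangle$.

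This holds for every unit $v$, and $C_I$ is compact and convex. By separation, $\Delta_I\le388\gamma_0+2\Xi/t$. Squaring and taking expectations finishes the proof, since $t\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Unlearning.} This is Proposition~\ref{prop:cert}.

\textbf{Bounding $\cE$.} Fix $P$, $N$, $I$ and $U(\cdot)$ as in Definition~\ref{def:risk}. We claim that $\E\,\cE(U(Z),Z)\lesssim\Psi$. This is immediate if $\Psi\ge1/16$, so assume $\Psi<1/16$. Then $t\ge\log(1/\eta)$, and
\[
\ell^*:=\lceil\log(2n/t)\rceil\le2\log(n/t)\le b/8.
\]
The passive positions are retained. Moreover, $1/t\le e^{\ell^*}\nu_j$ for $j\in S$, and $1\le e^{\ell^*}\nu_\bot$. Every weight vector in the definition of $C_I$ is therefore feasible in~\eqref{eq:oracle} at level $\ell^*$, once its missing mass is placed on $\bot$. As $s_{\ell^*}\ge b/(16\ell^*)$, we obtain
\[
\cE(U(Z),Z)\le\Delta_I^2+256\,\ell^*/b.
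\]
The ERM $\hat w_Z$ is a symmetric function of the records, so the vectors $x_1,\dots,x_N$ are exchangeable. Hence $\E\Delta_I^2$ is the same for all $I$ of size $k$. We may thus take $I$ uniformly at random and apply Lemma~\ref{lem:replace} conditionally on $Z$. This proves the claim.

\textbf{Excess risk.} Strong convexity gives $\mu\|\hat w_Z-w_P^*\|\le\|\frac1N\sum_j\nabla f(w_P^*,z_j)\|$. These gradients are independent and centered, so $\E\|\hat w_Z-w_P^*\|^2\le L^2/(\mu^2N)$. Together with Proposition~\ref{prop:dist} and the claim, this gives the bound on the squared distance to $w_P^*$. The risk bound follows from $F_P(w)-F_P(w_P^*)\le\frac\beta2\|w-w_P^*\|^2$. Mean estimation is the case $f(w,z)=\frac12\|w-z\|^2$ on $\bB_d$, with $L=2$ and $\mu=\beta=1$.
\end{proof}

\section{Lower Bounds for $(\eps,\delta)$-Unlearning}

We now show that every part of~\eqref{eq:rate} is necessary, including both logarithms. Write $\bar z_P$ for the mean of $P$.

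\begin{theorem}[Main Lower Bound]\label{thm:lower}
Let $\talg$ satisfy $(\eps,\delta)$-unlearning with $\delta\le1/2$. Suppose that
$\E\|\talg(U(Z),Z)-\bar z_P\|^2\le\alpha$
for every $P$ on $\bB_d$ and all $N$, $I$ and $U(\cdot)$ allowed by Definition~\ref{def:risk}. Then
\[
\alpha=\Omega\left(\frac1n+\Psi\,\eta^2e^{-2\eps/(d+2)}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:sco}
For all $L>0$ and $\beta\ge\mu>0$, there is a loss satisfying Assumption~\ref{ass} on which every $(\eps,\delta)$-unlearning algorithm with $\delta\le1/2$ has excess risk
$\Omega\big(\frac{L^2}{\mu}(\frac1n+\Psi\eta^2e^{-2\eps/(d+2)})\big)$
with $k$ passive users.
\end{corollary}

The corollary follows by taking $\WW=\frac{L}{2\mu}\bB_d$ and $f(w,z)=\frac\mu2\|w-\frac{L}{2\mu}z\|^2$ for $z\in\bB_d$. The term $1/n$ is the classical cost of estimating a Bernoulli mean, so only the second term needs proof.

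\paragraph{Lower-bound intuition.}
As in~\cite{rkl}, accuracy after deletion forces the dry run to guess $\bar z_P$ with probability about $e^{-\eps}$. We must arrange that the retained data leave many possible means, even though they contain $k$ unbiased samples from $P$. The adversary can hide those samples among the other retained records, or it can delete what they happen to miss.

For the rest of the section, $\talg$ is as in Theorem~\ref{thm:lower} and $r:=5\sqrt\alpha$.

\begin{lemma}\label{lem:guess}
Consider an experiment that draws a distribution $P$ on $\bB_d$, a dataset $Z\sim P^n$, a set $I$ of size $k$ independent of $Z$ given $P$, and a legal request $U$ disjoint from $I$. Let $\cH$ be an event of this experiment with probability at least $3/5$. Let $W_0:=\talg(\emptyset,Z\setminus U)$, run with fresh coins. Then
\[
\Pr\big(\cH\text{ and }\|W_0-\bar z_P\|\le r\big)\ge e^{-\eps}/20.
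\]
\end{lemma}

\begin{proof}
By Markov's inequality, the same probability with $\talg(U,Z)$ in place of $W_0$ is at least $\frac35-\frac1{25}$. Apply Definition~\ref{def:unlearn} conditionally on the experiment and integrate over $\cH$. The desired probability is at least $e^{-\eps}(\frac35-\frac1{25}-\frac12)\ge e^{-\eps}/20$.
\end{proof}

The next lemma shows how far a bounded reweighting can move the mean of the uniform distribution on a ball.

\begin{lemma}\label{lem:cap}
Let $Q=\Unif(\bB_D)$, let $\ell\ge1$, and put $a:=\frac14\sqrt{\min\{1,\ell/D\}}$. For every $v\in a\bB_D$ there is a distribution $Q_v\le10e^\ell Q$ with mean $v$.
\end{lemma}

\begin{proof}
One coordinate of $Q$ has density $c_D(1-x^2)^{(D-1)/2}$. By log-convexity of the gamma function,
\[
c_D=\frac{\Gamma(D/2+1)}{\sqrt\pi\,\Gamma((D+1)/2)}\ge\sqrt{\frac D{2\pi}}.
\]
Integrate over $[a,2a]$, using $1-4a^2\ge e^{-8a^2}$ and $a\sqrt D\ge1/4$. This gives
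\[
Q(x_1\ge a)\ge\frac{a\sqrt D}{\sqrt{2\pi}}e^{-4a^2D}\ge\frac{e^{-\ell/4}}{4\sqrt{2\pi}}\ge\frac{e^{-\ell}}{10}.
\]
Take $Q_0:=Q$. For $v\ne0$, condition $Q$ on the corresponding cap in the direction of $v$. The resulting distribution is at most $10e^\ell Q$, and its mean points along $v$ with norm at least $a$. A suitable mixture with $Q$ has mean $v$.
\end{proof}

\begin{proposition}[Hiding the Survivors]\label{prop:hide}
If $k\ge1$, then
$\alpha\gtrsim\eta^2\min\{1,\log(n/t)/b\}\,e^{-2\eps/(d+2)}$.
\end{proposition}

\begin{proof}
Work in a subspace of dimension $D:=\max\{1,\lceil b\rceil\}\le d$. Apply Lemma~\ref{lem:cap} with $\ell:=\log(n/t)$. Put $\eta':=\eta/100$ and $\rho:=\eta'a$. Draw $v\sim\Unif(a\bB_D)$ and let
\[
P:=(1-\eta')Q+\eta'Q_v.
\]
Then $\bar z_P=\eta'v$ is uniform on $\rho\bB_D$. While sampling $Z$, \emph{mark} the records that come from the second component.

\textbf{The request.} Given $v$ and the value $z$ of a record, let $\phi(z)$ be the probability that it is marked. We have
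\[
\frac{\phi(z)}{1-\phi(z)}\le\frac{\eta'}{1-\eta'}\cdot\frac{10n}{t}\le\frac{n}{4k},
\qquad\text{so}\qquad 1-\phi(z)\ge\frac{4k}{4k+n}\ge\frac{2k}{n}.
\]
Independently declare each unmarked record \emph{idle} with probability $(2k/n)/(1-\phi(z))$. Whatever its value, a record is then idle with probability $2k/n$. The set of idle positions is therefore independent of $(v,Z)$.

Let $I$ be the first $k$ idle positions, or $[k]$ if there are fewer than $k$. Let $\cH_1$ be the event that at least $k$ records are idle and at most $m$ are marked. On $\cH_1$ delete the marked records, and otherwise delete nothing.

By Cantelli's inequality, fewer than $k$ records are idle with probability at most $2k/(2k+(k+1)^2)\le1/3$. By Markov's inequality, more than $m$ are marked with probability at most $1/100$. Hence $\cH:=\cH_1\cap\{\|\bar z_P\|\ge\rho/25\}$ has probability at least $1-\frac13-\frac1{100}-\frac1{25}\ge\frac35$.

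\textbf{The dry run.} Let $S'$ be the subsequence of unmarked records. Its length is $\mathrm{Bin}(n,1-\eta')$, and given its length it is an i.i.d.\ sample from $Q$. In particular, it is independent of $v$. Let $W':=\talg(\emptyset,S')$ if $|S'|\ge n-m$, and $W':=0$ otherwise. Then $W'$ is independent of $v$. With shared coins, $W'=W_0$ on $\cH$. The accuracy guarantee for $Q$ with an empty request gives $\E\|W'\|^2\le\alpha$.

Suppose that $r\le\rho/50$. The event in Lemma~\ref{lem:guess} then implies $\|W'\|\ge\rho/50$. Given $W'$, the mean $\bar z_P$ lies within $r$ of it with probability at most $(r/\rho)^D$. Following the second-moment step of~\cite{rkl}, we get
\[
\frac{e^{-\eps}}{20}\le\Pr\Big(\|W'\|\ge\frac\rho{50}\Big)\Big(\frac r\rho\Big)^D\le\frac{2500\alpha}{\rho^2}\Big(\frac r\rho\Big)^D=100\Big(\frac r\rho\Big)^{D+2}.
\]
So $r\ge\frac{\rho}{50}e^{-\eps/(D+2)}$, and this also holds if $r>\rho/50$.

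If $D<d$, then $\eps\le D$ and the exponential factor is at least $1/e$. Also $\min\{1,\ell/D\}\ge\frac12\min\{1,\ell/b\}$. Squaring gives the result.
\end{proof}

\begin{proposition}[Erasing Unrepresented Types]\label{prop:erase}
If $k\ge1$, then
$\alpha\gtrsim\eta^2\min\{1,\log(1/\eta)/t\}\,e^{-2\eps/d}$.
\end{proposition}

\begin{proof}
Let $s:=\lceil t/\log(1/\eta)\rceil$ and $M:=\lceil100s/\eta\rceil$. Draw $y_1,\dots,y_M$ independently and uniformly from the cube $[-d^{-1/2},d^{-1/2}]^d\subseteq\bB_d$, and let $P$ be uniform on these points. Each record has an independent uniform \emph{type} $j\in[M]$ and takes the value $y_j$. Set $I:=[k]$.

\textbf{The request.} Let $V$ count the types that no passive user has. Since $2k/M\le\log(1/\eta)$,
\[
\E V=M(1-1/M)^k\ge Me^{-2k/M}\ge\eta M\ge100s.
\]
The indicators in this count are pairwise negatively correlated, so $\operatorname{Var}V\le\E V$. Chebyshev's inequality gives $\Pr(V<s)\le1/50$.

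If $V\ge s$, let $J$ consist of the first $s$ missing types. Given the passive users' types, the expected number of records with a type in $J$ is at most $ns/M\le m/100$. Let $\cH$ be the event that $V\ge s$ and there are at most $m$ such records. Then $\Pr(\cH)\ge0.97$. On $\cH$ delete these records, and otherwise delete nothing.

\textbf{The dry run.} The types determine $\cH$ and $J$. Condition on types for which $\cH$ holds, on the points $y_j$ with $j\notin J$, and on the algorithm's coins. This fixes $W_0$, while $\bar z_P$ is a fixed vector plus $\frac1M\sum_{j\in J}y_j$.

The coordinates of this sum are independent, with variance $\sigma^2=s/(3dM^2)$. Each is a sum of independent uniform variables and so has a log-concave density. A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$~\cite[Lemma~5.5]{lovasz}. Since $\mathrm{Vol}(\bB_d)\le(2\pi e/d)^{d/2}$, Lemma~\ref{lem:guess} gives
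\[
\frac{e^{-\eps}}{20}\le\frac{\mathrm{Vol}(r\bB_d)}{\sigma^d}\le\left(\frac{8rM}{\sqrt s}\right)^d.
\]
As $M\le101s/\eta$, we obtain $r^2\gtrsim\eta^2e^{-2\eps/d}/s$. Finally, $1/s\ge\frac12\min\{1,\log(1/\eta)/t\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A guarantee for $k=0$ implies the same guarantee for $k=1$, and $\Psi=1$ in both cases. So assume $k\ge1$. Given Proposition~\ref{prop:hide} and $\alpha\gtrsim1/n$, it remains to prove
\begin{equation}\label{eq:remaining}
\alpha\gtrsim\eta^2\min\{1,\log(1/\eta)/t\}\,e^{-2\eps/(d+2)}.
\end{equation}

First suppose that $d\ge\log n$. If $\eps>(d+2)\log n$, the right side is at most $1/n$. Otherwise $\frac{2\eps}{d}-\frac{2\eps}{d+2}=\frac{4\eps}{d(d+2)}\le4$, and Proposition~\ref{prop:erase} gives~\eqref{eq:remaining}.

Now suppose that $d<\log n$. If $t\ge d$, then $\log(1/\eta)/t\le\log(n/t)/b$. If $t<d$, then $t\le\sqrt n$, so $\log(n/t)\ge\frac12\log n\ge b/2$. In both cases Proposition~\ref{prop:hide} gives~\eqref{eq:remaining}.
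\end{proof}

\section{Conclusion}

The optimality of retraining up to $\eps\approx d$ relies on the adversary being able to erase a subpopulation completely. It persists with up to about $(n/m)\log(n/m)$ passive users. With many more, the threshold falls to $\log(n/t)$. The penalty of~\cite{rkl} then improves by the factor $\Psi$, and no algorithm improves it further. These gains are polynomial in $\eps$ for $\eps\le d$, so a large gain still requires a large budget for the batch of deletions. That budget no longer grows with the size of the model.

We leave open the exact dependence on $\kappa$ when there are passive users, and the logarithmic gap in Appendix~\ref{app:revealed}. It would also be useful to know whether good surrogates can be found without a pass over the retained data.

\begin{thebibliography}{99}\small
\bibitem{blum} A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC, 2008.
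\bibitem{cianfarani} C. Cianfarani, A. Cohen. Modeling deletion requests in machine unlearning. arXiv:2610.04310, 2026.
\bibitem{geng} Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. IEEE Trans. Inf. Theory, 2016.
\bibitem{golatkar} A. Golatkar, A. Achille, A. Ravichandran, M. Polito, S. Soatto. Mixed-privacy forgetting in deep networks. CVPR, 2021.
\bibitem{guo} C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
\bibitem{haussler} D. Haussler, E. Welzl. Epsilon-nets and simplex range queries. Discrete Comput. Geom., 1987.
\bibitem{heinzler} C. Heinzler, K. Malihi, A. Sanyal. Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172, 2026.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\bibitem{huang} Y. Huang, C. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
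\bibitem{inane} A. M. Inane, V. Quirion, G. K. Dziugaite, I. Mitliagkas. Unlearning with asymmetric sources: improved unlearning-utility trade-off with public data. ICML, 2026. arXiv:2605.11170.
\bibitem{ji} Z. Ji, C. Elkan. Differential privacy based on importance weighting. Machine Learning, 2013.
\bibitem{koshevoy} G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. Ann. Statist., 1997.
\bibitem{kulesza} A. Kulesza, A. T. Suresh, Y. Wang. General staircase mechanisms for optimal differential privacy. AISTATS, 2025.
\bibitem{langford} J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NIPS, 2002.
\bibitem{lovasz} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
\bibitem{mcallester} D. McAllester. Simplified PAC-Bayesian margin bounds. COLT, 2003.
\bibitem{craig} B. Mirzasoleiman, J. Bilmes, J. Leskovec. Coresets for data-efficient training of machine learning models. ICML, 2020.
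\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--81.
\bibitem{rkl} M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
\bibitem{rosenbaum} P. Rosenbaum, D. Rubin. The central role of the propensity score in observational studies for causal effects. Biometrika, 1983.
\bibitem{sekhari} A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Additional Related Work}\label{app:related}

\paragraph{Rates for certified unlearning.}
Sekhari et al.~\cite{sekhari} introduced the population-risk formulation, and Huang and Canonne~\cite{huang} gave tight bounds for DP-based unlearning. The closest work is~\cite{rkl}, which is the case $k=0$ of our theorems. We borrow two ideas from it. The dry run reserves a little probability for everything a true run might do, and the accuracy of the dry run produces the exponent $d+2$. Heinzler et al.~\cite{heinzler} also exploit the fact that retained records need no protection, in their case to calibrate additive noise.

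\paragraph{Restricted requests.}
Golatkar et al.~\cite{golatkar} and Inane et al.~\cite{inane} use a known set of undeletable records to reduce the cost of particular unlearning methods. Our passive set is hidden, and our lower bounds apply to all algorithms. Cianfarani and Cohen~\cite{cianfarani} fix the unlearner to be retraining and compare requesters with different information. The existence of passive users is an adversarial analogue of the overlap condition in causal inference~\cite{rosenbaum}.

\paragraph{Sparse reweighting.}
Blum et al.~\cite{blum} describe a dataset privately by a short list of records. Ji and Elkan~\cite{ji} reweight public records to imitate private ones. Choosing weights to match gradients is a standard coreset technique~\cite{craig}. The set $C_I$ is a variant of a zonoid trimmed region~\cite{koshevoy}, and the threshold $\eta^{-1}\log(1/\eta)$ parallels the epsilon-net theorem~\cite{haussler}.

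\section{The Better of the Two Baselines}\label{app:baselines}

Call $\talg$ \emph{request-oblivious} if the law of $\talg(U,T)$ does not depend on $U$. The DP baseline in~\cite{rkl} has penalty $d^2\eta^2/\eps^2$, and their algorithm improves on it exponentially. This gap comes from the choice of noise. Staircase noise and its exponentially small error are due to~\cite{geng,kulesza}. We include the short calculation in order to compare with~\eqref{eq:rkl}.

\begin{proposition}\label{prop:stair}
If $\eps\ge d+2$, some request-oblivious $\eps$-unlearning algorithm satisfies
$\E\|\talg(U,T)-\hat w_T\|^2\le12R^2e^{-2\eps/(d+2)}$ for every legal $(U,T)$.
\end{proposition}

\begin{proof}
Let $\tau:=2Re^{-\eps/(d+2)}\le2R/e$. Return $\Pi_\WW(\hat w_T+\xi)$, where $\xi$ has density proportional to $e^{-\eps j(\xi)}$ and
\[
j(\xi):=\big\lceil\max\{0,\|\xi\|-\tau\}/R\big\rceil.
\]
A shift of length at most $R$ changes $j$ by at most one. Lemma~\ref{lem:perturb} with the empty list gives $\|\hat w_T-\hat w_{T\setminus U}\|\le R$, so the algorithm satisfies $\eps$-unlearning.

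For $j\ge1$, the shell $\{j(\xi)=j\}$ lies in $2^jR\,\bB_d$. Comparing it with the central ball shows that its probability is at most $e^{-\eps j}(2^jR/\tau)^d$. Since $2^{d+2}e^{-\eps}=(\tau/R)^{d+2}\le1/2$,
\[
\E\|\xi\|^2\le\tau^2+\frac{R^{d+2}}{\tau^d}\sum_{j\ge1}\big(2^{d+2}e^{-\eps}\big)^j\le3\tau^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:baselines}
Consider mean estimation on $\bB_d$ with $k$ passive users and $\delta\le1/2$. Among $(\eps,\delta)$-unlearning algorithms that are exact or request-oblivious, the minimax mean squared error is $\Theta(1/n+\eta^2e^{-2\eps/(d+2)})$, for every $k$.
\end{corollary}

\begin{proof}
If $\eps<d+2$, retraining attains this rate by Lemma~\ref{lem:perturb}. Otherwise Proposition~\ref{prop:stair} attains it. Exact unlearners have error $\Omega(1/n+\eta^2)$ by Theorem~\ref{thm:lower} with $\eps=0$. The error of a request-oblivious unlearner does not depend on $k$, so Theorem~\ref{thm:lower} with $k=0$ applies to it.
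\end{proof}

\section{Nearly Matching Bounds When the Passive Users Are Known}\label{app:revealed}

Suppose now that $I=[k]$ is known to the algorithm. We require unlearning and accuracy only for requests that avoid $[k]$.

\begin{theorem}
Let $k\ge1$, $1\le\eps\le d$ and $\delta\le1/2$. In this model, the minimax mean squared error $\alpha^*$ on $\bB_d$ satisfies
\[
\frac1n+\min\Big\{\eta^2,\frac1k,\frac{\eta\log(1/\eta)}{k}+\frac{\eta^2}{\eps}\Big\}
\lesssim\alpha^*\lesssim
\frac1n+\min\Big\{\eta^2,\frac1k,\Big(\frac\eta k+\frac{\eta^2}{\eps}\Big)\log\frac1\eta\Big\}.
\]
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Retraining gives $1/n+\eta^2$, and averaging the passive records gives $1/k$. For the last term, run Algorithm~\ref{alg} with $\nu_j=1/(2k)$ for $j\in[k]$ and $\nu_\bot=1/2$. Propositions~\ref{prop:cert} and~\ref{prop:dist} are unchanged. Let $\ell^*:=\lceil\log(2/\eta)\rceil$. If $t\ge\log(1/\eta)$ and $\ell^*\le\eps/8$, the weights defining $C_I$ are feasible at level $\ell^*$, and the proof of Theorem~\ref{thm:upper} gives the bound. Otherwise the last term is $\Omega(\eta^2)$ and retraining suffices.

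\textbf{Lower bound.} Proposition~\ref{prop:erase} uses $I=[k]$, so it still gives $\alpha\gtrsim\min\{\eta^2,\eta\log(1/\eta)/k\}$. It remains to show that $\alpha\gtrsim\min\{1/k,\eta^2/\eps\}$.

Apply Lemma~\ref{lem:cap} with $D=\lceil\eps\rceil$ and $\ell=1$, so that $a=1/(4\sqrt D)$. Put $\eta':=\min\{\eta/100,\sqrt{D/k}\}$. Draw $v$, $P=(1-\eta')Q+\eta'Q_v$ and the marks as in Proposition~\ref{prop:hide}. Delete the marked records outside $[k]$ if there are at most $m$ of them, and otherwise delete nothing.

Let $X$ be the likelihood ratio $dP^k/dQ^k$ evaluated at the passive records. Since $Q_v\le10eQ$,
\[
\E[X\mid v]=\big(1+\eta'^2\chi^2(Q_v\|Q)\big)^k\le e^{28D}.
\]
Let $\cH$ be the event that at most $m$ records are marked and $X\le100e^{28D}$. It has probability at least $0.98$. If the passive records were drawn from $Q^k$ instead, then they and the unmarked records outside $[k]$ would be independent of $v$. This change of measure and Lemma~\ref{lem:guess} give
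\[
\frac{e^{-\eps}}{20}\le100\,e^{28D}\Big(\frac{r}{\eta'a}\Big)^D.
\]
Since $\eps\le D\le2\eps$, we conclude that $\alpha\gtrsim(\eta'a)^2\gtrsim\min\{\eta^2/\eps,1/k\}$.
\end{proof}

\end{document}
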